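# Prediction-Powered Semi-Supervised Learning with Pointwise Power Tuning under Unknown Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction-powered training reduces gradient variance by combining labeled and pseudo-labeled data. Shoham et al. showed that the scalar governing this combination can be tuned online. They obtained the non-convex rate $O(\sqrt{V^*/T})$ when both kinds of data share one feature distribution. We replace the scalar by measurable functions of the example and remove the distributional assumption. Our algorithm converges at the rate $O(\sqrt{V^\circ/T})+\tilde O(1/T)$. Here $V^\circ$ is the variance achieved by an oracle that knows both distributions and assigns every example its own power parameter and importance weight. The bound involves no function class, no density-ratio estimate and no dimension factor. Without shift, $V^\circ\le V^*$, and the ratio can be arbitrarily small. We also show that the additive cost of not knowing the oracle's weights is optimal up to logarithms.

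## 1 Introduction

Semi-supervised learning (SSL) supplements a small labeled sample with many examples labeled by a teacher model. The teacher's mistakes bias the training objective. Prediction-Powered Inference (PPI) [1, 2] removes this bias by measuring it on the labeled data.

Shoham et al. [3] gave a finite-time analysis of this idea for non-convex training. Their method, PP-SSL, receives $n$ labeled and $N$ unlabeled examples in each of $T$ rounds and tunes a scalar $\lambda\in[0,1]$ online. For a $\beta$-smooth objective with $|\mathcal L|\le M$ and sample gradients bounded by $G$, their main theorem states that

$$\mathbb E\Big[\frac1T\sum_{t=1}^T\|\nabla\mathcal L(w_t)\|^2\Big]\le O\Big(\sqrt{\frac{M\beta V^*}{T}}+\frac{M\beta}{T}+\frac{\sqrt{M\beta}\,G}{T}\Big),\tag{1}$$

where $V^*$ is their variance bound for the best constant $\lambda$.

Two restrictions remain in this theorem and in its successors [4, 5]. **(i)** All examples are trusted equally. A teacher that fails badly on a small unknown subgroup must therefore be discounted everywhere. **(ii)** Labeled and unlabeled features must have the same distribution, which excludes data from another domain or from a generative model. The second restriction is posed as an open direction in [3].

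An oracle could address both by weighting each example separately. Its weights are unknown functions on the data space, and in general they cannot be estimated without further assumptions. We show that its convergence rate can be matched nonetheless.

### Contributions

Our main result (Theorem 3.4) holds for every distribution of the pseudo-labeled data. It replaces $V^*$ in (1) by the oracle variance $V^\circ$, and $M$ by the initial optimality gap. The last term becomes $\tilde O(G^2/(nT))$.

Corollary 3.2 bounds $V^\circ$ in three situations.

- In the setting of [3], $V^\circ\le V^*$. It can be smaller than the variance of every constant tuning by an arbitrary factor.
- An unknown feature shift with density ratio at most $\kappa$ enters only through a term $\kappa G^2/N$. It is paid for with unlabeled data.
- If the pseudo-labeled distribution covers the true one, then $V^\circ=O(1/N)$, even when the labels are noisy.

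Proposition 3.5 gives two lower bounds. The price of our improvement is computation: the algorithm stores its data and evaluates gradients at past iterates.

## 2 Preliminaries and background

Let $\mathcal Z=\mathcal X\times\mathcal Y$ be a standard Borel space and let $f:\mathcal X\to\mathcal Y$ be a fixed teacher. For $z=(x,y)$, write $z^f=(x,f(x))$.

A *batch* consists of $n$ labeled examples $z_i\sim P$ and $N$ auxiliary examples $\tilde z_i\sim Q$, all independent. We receive $T$ independent batches. Both $P$ and $Q$ are unknown, and **no relation between them is assumed**. The setting of [3], which we call *unshifted*, is the case where $Q$ is the law of $z^f$ for $z\sim P$.

### Background and related work

The power parameter $\lambda$ was introduced in PPI++ [2] and tuned during training in [3]. Sfyraki and Wang [4] allow real-valued and coordinate-wise parameters and drop the upper bound on the objective. Frankel et al. [5] show that constant unbiased tunings have a variance floor of order $1/n$, unless the true and pseudo-label gradients are collinear. They trade this floor for bias. These training guarantees assume a common feature distribution and weights that do not depend on the example. Ao et al. [6] combine PPI with SVRG. For inference, stratified PPI [7] uses one parameter for each of finitely many known strata. Choosing training weights by comparing gradients with a clean sample goes back at least to [8].

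Our analysis uses tools from adaptive data analysis. Noise is known to make a sample reusable [9], and Jung et al. [10] explain this through the posterior of the sample. Private multiplicative weights [11] and its vector version [12] fit a reweighting to noisy answers online. The projection mechanism [13] removes high-dimensional noise by regression.

The closest work in technique is that of Gribelyuk et al. [14], who answer $k$ adaptive scalar queries to accuracy $\alpha$ with $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ samples. They use the privacy of blocks of samples to show that accurate weights exist, and they learn such weights from corrections. Our proof shares this plan, and Lemma B.1 is a version of that principle. What we add is the comparison with the pointwise oracle under arbitrary shift, a dimension-free bound for vector queries, and a replay step that uses a fresh batch at every iterate.

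## 3 Prediction-powered SSL with pointwise weights

We seek an approximate stationary point of $\mathcal L(w)=\mathbb E_{z\sim P}\,\ell(w;z)$ over $w\in\mathbb R^d$.

**Notations.** The norm $\|\cdot\|$ is Euclidean, $\mathbb V(X)=\mathbb E\|X-\mathbb EX\|^2$, and $Pg=\mathbb E_{z\sim P}\,g(z)$. A *field* is a bounded measurable map $g:\mathcal Z\to\mathbb R^d$, such as $\nabla\ell(w;\cdot)$. The relation $P\le\kappa Q$ is an inequality of measures. The symbol $O(\cdot)$ hides only numerical constants.

**Pointwise prediction-powered gradients.** Call measurable functions $\lambda,\mu:\mathcal Z\to[0,1]$ an *admissible pair* if there is a measurable $\phi:\mathcal Z\to[0,N]$ such that

$$\mathbb E_Q[\phi(z)u(z)]=\mathbb E_P[\mu(z)u(z)+\lambda(z)u(z^f)]\quad\text{for all bounded measurable }u.\tag{2}$$

For a field $g$, define

$$g^{\lambda,\mu}=\frac1n\sum_{i=1}^n\big[(1-\mu(z_i))g(z_i)-\lambda(z_i)g(z_i^f)\big]+\frac1N\sum_{i=1}^N\phi(\tilde z_i)g(\tilde z_i).\tag{3}$$

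Here $\lambda(z)$ is the trust placed in the teacher at $z$, and $\mu(z)$ is the share of $z$ that is represented directly by auxiliary data. The function $\phi$ is the resulting importance weight. The condition $\phi\le N$ says that no single example gets weight above one. In the unshifted setting, $\mu=0$ and constant $\lambda=\phi$ give the estimator of [3].

**Assumptions.** We assume throughout that:

- $\mathcal L(w')\le\mathcal L(w)+\langle\nabla\mathcal L(w),w'-w\rangle+\frac\beta2\|w'-w\|^2$ for all $w,w'$;
- $\|\nabla\ell(w;z)\|\le G$ for all $w,z$, so that $\nabla\mathcal L(w)=P\nabla\ell(w;\cdot)$;
- $\Delta:=\mathcal L(w_1)-\inf\mathcal L<\infty$ for the initial point $w_1$.

All three are assumed in [3], where $\Delta\le2M$.

### 3.1 Pointwise weights with optimal tuning

**Lemma 3.1.** *Let $(\lambda,\mu)$ be admissible and put $\psi(z)=(1-\mu(z))g(z)-\lambda(z)g(z^f)$. Then $\mathbb Eg^{\lambda,\mu}=Pg$, and the variance of $g^{\lambda,\mu}$ is*

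$$V_{\lambda,\mu}(g)=\frac{\mathbb V_P(\psi)}n+\frac{\mathbb V_Q(\phi g)}N.$$

Our benchmark is the *oracle variance*

$$V^\circ=\inf_{(\lambda,\mu)\text{ admissible}}\ \sup_w\ V_{\lambda,\mu}\big(\nabla\ell(w;\cdot)\big).$$

For comparison, let $\sigma^2=\sup_w\mathbb V_P(\nabla\ell(w;z))$ and $\sigma_e^2=\sup_w\mathbb V_P(\nabla\ell(w;z)-\nabla\ell(w;z^f))$. The quantity in (1) is

$$V^*=\frac{4\sigma^2}{n}\cdot\frac{\sigma_e^2/(\sigma^2+\sigma_e^2)+n/N}{1+n/N}.$$

**Corollary 3.2.** *Always $V^\circ\le\sigma^2/n$. Moreover:*

**(a)** *In the unshifted setting, $V^\circ\le V^*$.*

**(b)** *Let $Q$ be the law of $(\tilde x,f(\tilde x))$ with $\tilde x\sim Q_X$, where $P_X\le\kappa Q_X$ and $\kappa\le N$. For every measurable $E\subseteq\mathcal Z$,*

$$V^\circ\le\frac1n\sup_w\mathbb V_P\big(\nabla\ell(w;z)-\mathbf 1_E(z)\nabla\ell(w;z^f)\big)+\frac{\kappa G^2}N.$$

*In particular, $V^\circ\le\sigma_e^2/n+\kappa G^2/N$.*

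**(c)** *For all $P$ and $Q$, we have $V^\circ\le G^2\,\mathbb E_P\big[\tfrac{dP}{d(nP+NQ)}\big]$. If $P\le\kappa Q$, then $V^\circ\le G^2/(n+N/\kappa)$.*

Part (b) discards the teacher outside a set $E$ that the learner need not know. Appendix A contains the proofs. It also gives an unshifted example with a bad subgroup of mass $\varepsilon$. There, every constant $\lambda\in\mathbb R$ has worst-case variance at least $1/(3n)$, while $V^\circ\le4\varepsilon/n+4/N$.

### 3.2 Pointwise weights with online tuning

We now match $V^\circ$ without estimating $\lambda$, $\mu$ or $\phi$. For a batch $B$, let $A(g,B)$ be the matrix with the $D=2n+N$ columns $g(z_i)$, $g(z_i^f)$ and $g(\tilde z_i)$. Every estimator (3) has the form $A(g,B)v$, with $v$ independent of $g$. We learn such weights by online regression against a reusable labeled *calibration set*.

The calibration set is divided into folds, and each fold is read through twice as much noise as the previous one. Reuse distorts fold $j$ by a reweighting of size at most $2^{-j}$. Level $j$ of the regression only has to correct the difference between folds $j-1$ and $j$. This correction is small enough to be learned despite the larger noise.

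Weights are never transferred from one batch to another. At each step, the whole regression is replayed on a fresh batch from the stored measurements.

> **Algorithm 1: gradient estimation by replay**
>
> **Input:** a horizon $K$, a set of $m\ge3$ calibration examples from $P$, and batches $B_1,\dots,B_K$, all independent.
>
> Set $J=\lceil\log_4m\rceil$, $b=\lfloor m/J\rfloor$, $p=2+2\log D$, $q=p/(p-1)$, and
> $$s_j=\frac{10\,G\,2^j\sqrt{K\log m}}b,\qquad\gamma_j=\frac{G^2\,4^jK\sqrt{p\log m}}b.$$
> Form $J$ disjoint folds of size $b$, with empirical measures $\hat P_1,\dots,\hat P_J$.
>
> **For** $t=1,\dots,K$:
> 1. Receive a field $g_t$. For each $j$, store $u_{j,t}=\hat P_jg_t+s_j\zeta_{j,t}$, with fresh $\zeta_{j,t}\sim\mathcal N(0,I_d)$.
> 2. Put $A_k=A(g_k,B_t)$ and $a_{0,k}=0$ for $k\le t$. For $j=1,\dots,J$ and $k=1,\dots,t$, compute
> $$v_{j,k}=\arg\min_{v\in\mathbb R^D}\sum_{i\le k}\|a_{j-1,i}+A_iv-u_{j,i}\|^2+\gamma_j\|v\|_q^2,\qquad a_{j,k}=a_{j-1,k}+A_kv_{j,k}.$$
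> 3. Output $\hat g_t=a_{J,t}$.

**Theorem 3.3.** *Suppose each field $g_t$ is bounded by $G$ and is chosen as a measurable function of $\hat g_1,\dots,\hat g_{t-1}$ and an independent random seed. Then, for every admissible pair, Algorithm 1 satisfies*

$$\frac1K\sum_{t=1}^K\mathbb E\|\hat g_t-Pg_t\|^2\le O\Big(\frac1K\sum_{t=1}^K\mathbb E\,V_{\lambda,\mu}(g_t)+\frac{G^2\log^3(mD)}m\Big).$$

These estimates may be biased, so we reduce their error by merging batches. The best batch size depends on $V^\circ$ and is selected by validation.

> **Algorithm 2: training with pointwise tuning**
>
> Set $T'=\lfloor T/3\rfloor$ and $m=nT'$. Reserve $T'$ batches for training. From the other batches, form disjoint calibration and validation sets of $m$ labeled examples each.
>
> **For** each $K\in\{1,2,4,\dots\}$ with $K\le T'$:
> 1. Form $K$ large batches, each the union of $\lfloor T'/K\rfloor$ training batches.
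> 2. Starting from $w_1$, run Algorithm 1 on them with $g_t=\nabla\ell(w_t;\cdot)$ and $w_{t+1}=w_t-\hat g_t/\beta$.
> 3. Draw $w^{(K)}$ uniformly from $w_1,\dots,w_K$.
>
> Return as $w_{\rm out}$ the candidate $w^{(K)}$ whose average validation gradient has the smallest norm.

**Theorem 3.4 (Main result).** *For all distributions $P,Q$, every teacher $f$, and all $n,N\ge1$ and $T\ge9$, Algorithm 2 satisfies*

$$\mathbb E\|\nabla\mathcal L(w_{\rm out})\|^2\le O\Big(\sqrt{\frac{\Delta\beta\,V^\circ}T}+\frac{\Delta\beta}T+\frac{G^2\log^3(nNT)}{nT}\Big).$$

*The only problem constants that the algorithm uses are $\beta$ and $G$.*

Both theorems are proved in Appendix B.

**Convergence rate.** In the unshifted setting, the first two terms are at most those of (1), up to constants. The third terms are both $\tilde O(1/T)$, and neither dominates in general. Ours is the smaller one when $n\ge G\log^3(nNT)/\sqrt{M\beta}$. Under shift, (1) does not apply.

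The exponent of the rate can also improve. Suppose there are $C$ classes and $P_X\le\kappa Q_X$, and give the auxiliary features uniformly random labels. Then $P\le C\kappa Q$. With $n=1$ and $N=\lceil C\kappa T\rceil$, Corollary 3.2(c) gives

$$\mathbb E\|\nabla\mathcal L(w_{\rm out})\|^2\le O\Big(\frac{\Delta\beta+G^2\log^3(C\kappa T)}T\Big)$$

from $T$ labels. When $\sigma,\sigma_e>0$, the bound (1) remains of order $T^{-1/2}$ however large $N$ is.

### 3.3 Lower bounds

**Proposition 3.5.** *There is a numerical constant $c>0$ for which the following hold.*

**(a)** *For all $M,\beta,G,n,N,T$ and every algorithm, there is an instance satisfying our assumptions, with $|\mathcal L|\le M$ and $V^\circ\le2G^2/N$, on which*

$$\mathbb E\|\nabla\mathcal L(w_{\rm out})\|^2\ge c\min\{G^2/(nT),\,M\beta\}.$$

**(b)** *For all $n,N,T$ and $\kappa\ge1$, there are $\mathcal Z$ and $d$ with the following property. For every estimator, even one given all $T$ batches in advance, there are distributions $P\le\kappa Q$ and adaptively chosen fields bounded by $G$ such that*

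$$\frac1T\sum_{t=1}^T\mathbb E\|\hat g_t-Pg_t\|^2\ge\frac{c\,G^2}{n+N/\kappa}.$$

Take $M\beta=G^2/(nT)$ and $N\gg n$ in (a). This shows that, apart from its logarithms, the third term of Theorem 3.4 cannot be reduced. Part (b) matches Corollary 3.2(c), so in the worst case neither bias nor data reuse improves on the oracle variance. The proofs are in Appendix C.

## 4 Discussion

Tuning a power parameter and an importance weight for every example costs only an additive $\tilde O(1/T)$ in the convergence bound, as tuning one scalar does. The guarantee needs no assumption on where the auxiliary data came from.

The result has limitations. Algorithm 2 stores its data, needs to know $G$, and solves its convex regressions exactly. It uses $O((n+N)T^2)$ gradient evaluations, against $O((n+N)T)$ for PP-SSL. We have not evaluated it experimentally. Proposition 3.5(b) concerns gradient estimation, and does not show that the first term of Theorem 3.4 is optimal among all training methods. We also leave open the correct power of the logarithm.

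## Appendix A. Relating the teacher and the shift to the oracle variance

**Proof of Lemma 3.1.** Applying (2) to each coordinate of $g$ gives $P\psi+Q[\phi g]=Pg$. The variance formula follows from independence. ∎

**Proof of Corollary 3.2.** The pair $\lambda=\mu=0$ gives $V^\circ\le\sigma^2/n$.

(a) Take $\mu=0$ and $\lambda=\phi=\frac{N}{n+N}\cdot\frac{\sigma^2}{\sigma^2+\sigma_e^2}$. This is the optimally tuned estimator of [3, Section 3.1], whose variance is shown there to be at most $V^*$.

(b) Take $\mu=0$ and $\lambda=\mathbf 1_E$. Then (2) holds with $\phi(x,y)=P(E\mid x)\,\frac{dP_X}{dQ_X}(x)\le\kappa$. Hence $Q\phi^2\le\kappa\,Q\phi\le\kappa$, and Lemma 3.1 gives the bound. The last claim is the case $E=\mathcal Z$.

(c) We use the balance heuristic of [15]. Let $\chi=dP/d(nP+NQ)\le1/n$, and take $\lambda=0$, $\mu=1-n\chi$ and $\phi=N\chi$. The identity $P=\chi\cdot(nP+NQ)$ gives (2). The variance is at most

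$$G^2(nP\chi^2+NQ\chi^2)=G^2P\chi.$$

If $P\le\kappa Q$, then $nP+NQ\ge(n+N/\kappa)P$, so $\chi\le1/(n+N/\kappa)$. ∎

**An example with a bad subgroup.** Let $d=1$ and $\ell(w;x,y)=\ell_0(w)+y\sin w$, where $\ell_0$ is bounded and smooth with $|\ell_0'|\le1$. The feature $x$ consists of a group indicator and an independent uniform sign $\xi$. On the good group, $y=f(x)=\xi$. On the bad group, of mass $\varepsilon\le1/2$, we have $f(x)=\xi/\sqrt\varepsilon$, and $y$ is an independent uniform sign.

At $w=0$, the labeled part of any constant tuning has variance

$$\frac{(1-\varepsilon)(1-\lambda)^2+\varepsilon+\lambda^2}n\ge\frac1{3n}.$$

Now take $\mu=0$, and let $\lambda=\phi$ be the indicator of the good group. Then $\psi$ vanishes on the good group, and $|\psi|\le2$ and $|\phi g|\le2$ almost surely. Hence $V^\circ\le4\varepsilon/n+4/N$.

## Appendix B. Theoretical analysis of pointwise tuning

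Dividing the fields by $G$, we assume $G=1$ in Sections B.1 and B.3–B.5. Write $\tau_j=2^{-j}$.

### B.1 Proof of Theorem 3.3

**Reduction to a single batch.** For a batch $B$, let $a_{j,t}(B)$ be the vector computed in Step 2 when $B$ is used in place of $B_t$. It is a fixed function of $B$ and of the history $\mathcal H_t=(g_k,u_{j,k})_{k\le t,\,j\le J}$.

The batch $B_t$ is independent of $\mathcal H_t$. Let $B'$ be a further batch, independent of the entire run. The pairs $(\mathcal H_t,B_t)$ and $(\mathcal H_t,B')$ have the same law, so

$$\mathbb E\|\hat g_t-Pg_t\|^2=\mathbb E\|a_{J,t}(B')-Pg_t\|^2.\tag{4}$$

From now on, write $a_{j,t}=a_{j,t}(B')$ and $A_t=A(g_t,B')$. For a random sequence $X=(X_t)_{t\le K}$, define

$$\|X\|_*=\Big(\frac1K\sum_t\mathbb E\|X_t\|^2\Big)^{1/2}.$$

Put $\bar V=\frac1K\sum_t\mathbb EV_{\lambda,\mu}(g_t)$.

We use three lemmas, proved in Sections B.3–B.5. The first describes the effect of reusing a fold.

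**Lemma B.1.** *For each $j$, there is a random function $h_j:\mathcal Z\to[1-\tau_j,1+\tau_j]$, determined by the run, such that $\mathbb E\|\hat P_jg_t-P[h_jg_t]\|^2\le6/b$ for all $t$.*

The second shows that a batch can represent any bounded reweighting of $P$ with the oracle's variance.

**Lemma B.2.** *Let $(\lambda,\mu)$ be admissible and let $\delta:\mathcal Z\to[-\tau,\tau]$ be measurable. There is a vector $v=v(\delta,B)\in\mathbb R^D$ such that $\mathbb E_B\|v\|_1^2\le162\tau^2$ and, for every field $g$,*

$$\mathbb E_B\|A(g,B)v-P[\delta g]\|^2\le18\tau^2\,V_{\lambda,\mu}(g).$$

The third is a regret bound with no dependence on $d$.

**Lemma B.3.** *Let $(\mathcal G_t)$ be a filtration. Let $A_t\in\mathbb R^{d\times D}$ have columns of norm at most one, let $c_t\in\mathbb R^d$ be square integrable, and let both be $\mathcal G_t$-measurable. Let $\zeta_t\sim\mathcal N(0,I_d)$ be independent of $\mathcal G_t$ and $\mathcal G_{t+1}$-measurable. For $s,\gamma>0$, and $p,q$ as in Algorithm 1, put*

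$$v_t=\arg\min_v\sum_{k\le t}\|A_kv-c_k-s\zeta_k\|^2+\gamma\|v\|_q^2.$$

*Then every square-integrable random vector $v^*$, which may depend on the noise, satisfies*

$$\frac1K\sum_t\mathbb E\|A_tv_t-c_t\|^2\le\frac1K\sum_t\mathbb E\|A_tv^*-c_t\|^2+\frac{2\gamma}K\mathbb E\|v^*\|_1^2+\frac{5eps^2}\gamma.$$

**One level.** Set $h_0=0$ and $\hat P_0=0$. Let $e_j=\|a_j-\hat P_jg\|_*$, so that $e_0=0$.

The function $\delta_j=h_j-h_{j-1}$ is bounded by $3\tau_j$ for every $j\ge1$. Let $v_j^*=v(\delta_j,B')$. Since $B'$ is independent of the run, Lemma B.2 applies conditionally on the run. It gives

$$\|Av_j^*-P[\delta_jg]\|_*\le13\tau_j\sqrt{\bar V},\qquad\mathbb E\|v_j^*\|_1^2=O(\tau_j^2).$$

Put $c_t=\hat P_jg_t-a_{j-1,t}$. Then

$$\begin{aligned}A_tv_j^*-c_t={}&(a_{j-1,t}-\hat P_{j-1}g_t)+(A_tv_j^*-P[\delta_jg_t])\\&+(P[h_jg_t]-\hat P_jg_t)-(P[h_{j-1}g_t]-\hat P_{j-1}g_t).\end{aligned}$$

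By Lemma B.1 and the triangle inequality,

$$\|Av_j^*-c\|_*\le e_{j-1}+\eta_j,\qquad\eta_j:=13\tau_j\sqrt{\bar V}+2\sqrt{6/b}.$$

Let $\mathcal G_t$ be generated by all the data including $B'$, the seed, all the noise at levels other than $j$, and $\zeta_{j,1},\dots,\zeta_{j,t-1}$. Both $g_t$ and $a_{j-1,t}$ are $\mathcal G_t$-measurable, while $\zeta_{j,t}$ is independent of $\mathcal G_t$. Square integrability of $c_t$ follows inductively from $e_{j-1}<\infty$. Lemma B.3 therefore applies.

Our parameters satisfy $\gamma_j\tau_j^2/K=\sqrt{p\log m}/b$ and $ps_j^2/\gamma_j=100\sqrt{p\log m}/b$. Hence

$$e_j^2\le(e_{j-1}+\eta_j)^2+R,\qquad R=O\big(\sqrt{p\log m}/b\big),\tag{5}$$

with $R$ independent of $j$.

**Summing the levels.** For $x\ge0$, we have $(x+\sqrt{(j-1)R})^2+R\le(x+\sqrt{jR})^2$. Induction in (5) gives

$$e_J\le\sum_{j=1}^J\eta_j+\sqrt{JR}\le13\sqrt{\bar V}+2J\sqrt{6/b}+\sqrt{JR}.$$

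The last fold is almost undistorted. Since $|h_J-1|\le2^{-J}\le m^{-1/2}$, Lemma B.1 gives $\|\hat P_Jg-Pg\|_*\le\sqrt{6/b}+m^{-1/2}$. Using $b\ge m/(2J)$, we obtain

$$\|a_J-Pg\|_*^2=O\Big(\bar V+\frac{J^3+J^2\sqrt{p\log m}}m\Big).$$

Each of $J$, $p$ and $\log m$ is $O(\log(mD))$. Equation (4) completes the proof. ∎

### B.2 Proof of Theorem 3.4

Fix $K$, and let $r=\lfloor T'/K\rfloor\ge T'/(2K)$. A pair that is admissible for batch sizes $(n,N)$ is also admissible for $(rn,rN)$, and its variance is divided by $r$.

Smoothness gives

$$\mathcal L(w_{t+1})\le\mathcal L(w_t)-\frac{\|\nabla\mathcal L(w_t)\|^2}{2\beta}+\frac{\|\hat g_t-\nabla\mathcal L(w_t)\|^2}{2\beta}.$$

Sum over $t$ and apply Theorem 3.3. The algorithm does not depend on the admissible pair, so we may take the infimum over pairs. This gives

$$\mathbb E\|\nabla\mathcal L(w^{(K)})\|^2\le\frac{2\Delta\beta}K+O\Big(\frac{KV^\circ}{T'}+\frac{G^2\log^3(nNT)}m\Big).\tag{6}$$

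We claim that one deterministic choice of $K$ satisfies the bound of the theorem.

*Case 1: $\Delta\beta T'\le V^\circ$.* Take $K=1$, so that $w^{(1)}=w_1$. Smoothness implies

$$\|\nabla\mathcal L(w_1)\|^2\le2\Delta\beta\le2\sqrt{\Delta\beta V^\circ/T'}.$$

*Case 2: $\Delta\beta T'>V^\circ$.* Take the largest power of two with $K\le T'$ and $K^2V^\circ\le\Delta\beta T'$. Since $2K$ violates one of these conditions,

$$\frac{\Delta\beta}K\le\frac{2\Delta\beta}{T'}+2\sqrt{\frac{\Delta\beta V^\circ}{T'}}.$$

The second condition also gives $KV^\circ/T'\le\sqrt{\Delta\beta V^\circ/T'}$. Substituting both bounds into (6) proves the claim, because $T'\ge T/6$.

It remains to account for the selection step. Let $\xi$ be the largest norm of the error of the validation gradient over all candidates. There are at most $1+\log_2T$ candidates, and they are independent of the validation set. Hence $\mathbb E\xi^2\le(1+\log_2T)G^2/m$. The selection rule ensures that, for every $K$,

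$$\|\nabla\mathcal L(w_{\rm out})\|\le\|\nabla\mathcal L(w^{(K)})\|+2\xi.$$

Squaring and taking expectations completes the proof. ∎

### B.3 Proof of Lemma B.1

Condition on all sources of randomness except the fold $S=(z_1,\dots,z_b)$ of level $j$ and the noise of that level. Write $\tau=\tau_j$ and $u=(u_{j,t})_{t\le K}$. The fold affects the run only through $u$. Thus $g_t$ is a function of $u_{j,1},\dots,u_{j,t-1}$, and the density $\pi(u\mid S)$ is a product of $K$ conditional Gaussian densities.

**Moments of the posterior.** If $S$ and $S'$ differ in one example, the corresponding conditional means differ by at most $2/b$. Integrate out $u_{j,K},\dots,u_{j,1}$ in this order, as in the Gaussian composition bound of [16]. For every real $\alpha\notin(0,1)$, this gives

$$\int\pi(u\mid S)^\alpha\,\pi(u\mid S')^{1-\alpha}\,du\le e^{\alpha(\alpha-1)\rho},\qquad\rho=\frac{2K}{b^2s_j^2}=\frac{\tau^2}{50\log m}.\tag{7}$$

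Define

$$L_i(z)=\frac{\pi(u\mid z_1,\dots,z_{i-1},z_i=z)}{\pi(u\mid z_1,\dots,z_{i-1})},$$

where unspecified examples are integrated out. By Bayes' rule, $L_i$ is the density with respect to $P$ of the law of $z_i$ given $(u,z_1,\dots,z_{i-1})$.

The numerator and denominator are the averages, over $z',z_{i+1},\dots,z_b\sim P$, of $\pi(u\mid z_{<i},z,z_{>i})$ and $\pi(u\mid z_{<i},z',z_{>i})$ respectively. The map $(x,y)\mapsto x^\alpha y^{1-\alpha}$ is jointly convex for $\alpha\notin(0,1)$. Jensen's inequality and (7) give, for every fixed $z$,

$$\mathbb E\,L_i(z)^\alpha\le e^{\alpha(\alpha-1)\rho}.\tag{8}$$

**Clipping.** Let $\bar L_i$ be $L_i$ clipped to $[1-\tau,1+\tau]$, and let $a=4\log m/\tau\ge8$. Pointwise,

$$(L_i-\bar L_i)^2\le L_i^2\mathbf 1\{L_i>1+\tau\}+\mathbf 1\{L_i<1-\tau\}\le(1+\tau)^{-a}L_i^{a+2}+(1-\tau)^aL_i^{-a}.$$

Both prefactors are at most $e^{-a\tau/2}=m^{-2}$. By (8), both moments are at most $e^{3a^2\rho}\le m$. Hence $\mathbb E(L_i(z)-\bar L_i(z))^2\le2/m$ for every $z$.

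**The reweighting.** Set $L=\frac1b\sum_iL_i$ and $h_j=\frac1b\sum_i\bar L_i$. By Jensen's inequality,

$$\mathbb E\|P[(L-h_j)g_t]\|^2\le2/m\le2/b.$$

Since $g_t$ is determined by $u$, the vectors $g_t(z_i)-P[L_ig_t]$, for $i=1,\dots,b$, are martingale differences for the filtration $\sigma(u,z_1,\dots,z_i)$. Each has second moment at most one. Therefore $\mathbb E\|\hat P_jg_t-P[Lg_t]\|^2\le1/b$. The lemma follows from the triangle inequality and $(1+\sqrt2)^2\le6$. ∎

### B.4 Proof of Lemma B.2

Consider the finite measure on $\mathcal Z^2$ that draws $z\sim P$ and places mass $\mu(z)$ on $(z,z)$ and mass $\lambda(z)$ on $(z,z^f)$. By (2), its second marginal is $\phi Q$.

Fix a disintegration of this measure over the second coordinate. Let $\tilde\delta(z')$ be the conditional mean of $\delta(z)$ given that the second coordinate is $z'$. Then $|\tilde\delta|\le\tau$. With $\psi$ as in Lemma 3.1, every field satisfies

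$$P[\delta g]=P[\delta\psi]+Q[\tilde\delta\,\phi g].\tag{9}$$

Let $P_n$ and $Q_N$ be the two empirical measures of the batch. Put

$$\alpha_i=\delta(z_i)-P_n\delta+P\delta,\qquad\tilde\alpha_i=\tilde\delta(\tilde z_i)-Q_N\tilde\delta+Q\tilde\delta.$$

These numbers are bounded by $3\tau$. Let $v$ assign weight $\alpha_i(1-\mu(z_i))/n$ to $z_i$, weight $-\alpha_i\lambda(z_i)/n$ to $z_i^f$, and weight $\tilde\alpha_i\phi(\tilde z_i)/N$ to $\tilde z_i$.

Write $\psi^0=\psi-P\psi$. The $\alpha_i$ average exactly to $P\delta$, so

$$\frac1n\sum_i\alpha_i\psi(z_i)-P[\delta\psi]=(P_n-P)[\delta\psi^0]+(P\delta-P_n\delta)\,P_n\psi^0.$$

The $L^2$ norm of the right side is at most $(\tau+2\tau)\sqrt{\mathbb V_P(\psi)/n}$. The same argument bounds the auxiliary error by $3\tau\sqrt{\mathbb V_Q(\phi g)/N}$. By (9), the total mean squared error is at most $18\tau^2V_{\lambda,\mu}(g)$.

Finally, $\|v\|_1\le3\tau(2+Q_N\phi)$. Taking $u=1$ in (2) gives $Q\phi\le2$. Since $\phi\le N$, we have $\mathbb V(Q_N\phi)\le Q\phi^2/N\le2$. Thus $\mathbb E\|v\|_1^2\le9\tau^2(16+2)=162\tau^2$. ∎

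**Remark (real and coordinate-wise parameters).** Identity (9) remains valid when $(\lambda,\mu,\phi)$ is multiplied by a constant $c\in\mathbb R$. The bound on $\|v\|_1$ then grows by a factor of at most $1+|c|$. Theorem 3.3 therefore also covers these estimators, with its last term multiplied by $1+c^2$.

One may also solve the regressions separately for each coordinate, using the same measurements. Section B.1 then applies to each coordinate with its own admissible pair and constant, and the last term gains a further factor $d$. These two extensions contain the fixed scalar and coordinate-wise tunings of [4].

### B.5 Proof of Lemma B.3

We combine the $p$-norm potential [17] with the be-the-leader argument [18].

**A Gaussian estimate.** Hypercontractivity [19] states, in its linear case, that

$$(\mathbb E|x+y\xi|^p)^{2/p}\le x^2+(p-1)y^2$$

for $\xi\sim\mathcal N(0,1)$, real $x,y$ and $p\ge2$. Let $A$ have columns of norm at most one, and let $\theta\in\mathbb R^D$ and $y\in\mathbb R$. Jensen's inequality, the triangle inequality in $\ell_{p/2}$, and $D^{2/p}\le e$ give

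$$\mathbb E\|\theta+yA^\top\zeta\|_p^2\le\Big(\sum_{i=1}^D\big(\theta_i^2+(p-1)y^2\big)^{p/2}\Big)^{2/p}\le\|\theta\|_p^2+epy^2.\tag{10}$$

**Regret.** Let $O_t$ be the minimum value in the definition of $v_t$, with $O_0=0$. Then

$$O_t\ge O_{t-1}+\|A_tv_t-c_t-s\zeta_t\|^2.$$

Sum over $t$, bound $O_K$ by the objective at $v^*$, and expand the squares. With $\omega_t=sA_t^\top\zeta_t$ and $W=\sum_t\omega_t$, we get

$$\sum_t\|A_tv_t-c_t\|^2\le\sum_t\|A_tv^*-c_t\|^2+\gamma\|v^*\|_q^2-2\langle W,v^*\rangle+2\sum_t\langle\omega_t,v_t\rangle.\tag{11}$$

All terms are integrable, as comparison with $v=0$ shows. By the inequalities of Hölder and Young,

$$-2\langle W,v^*\rangle\le\gamma\|v^*\|_q^2+\|W\|_p^2/\gamma.$$

Applying (10) conditionally $K$ times gives $\mathbb E\|W\|_p^2\le epKs^2$.

**The last sum in (11).** Condition on $\mathcal G_t$, and define

$$C(v)=\sum_{k<t}\|A_kv-c_k-s\zeta_k\|^2+\|A_tv-c_t\|^2,$$

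$$F(\omega)=\max_v\{2\langle\omega,v\rangle-C(v)-\gamma\|v\|_q^2\}.$$

The maximum in $F(\omega_t)$ is attained at $v_t$, so $2\langle\omega_t,v_t\rangle\le F(2\omega_t)-F(\omega_t)$. Since $F$ is convex and $\omega_t$ is centered, $\mathbb E[F(\omega_t)\mid\mathcal G_t]\ge F(0)$.

Let $v^0$ attain $F(0)$, and put $\theta=-\nabla C(v^0)/2$. Replacing the convex function $C$ by its tangent at $v^0$ can only increase $F$. It leaves $F(0)$ unchanged, because $v^0$ still satisfies the optimality condition. Since $\max_v\{2\langle x,v\rangle-\gamma\|v\|_q^2\}=\|x\|_p^2/\gamma$, it follows that

$$F(\omega)-F(0)\le\big(\|\theta+\omega\|_p^2-\|\theta\|_p^2\big)/\gamma.$$

Taking $\omega=2\omega_t$ and using (10) gives $2\,\mathbb E\langle\omega_t,v_t\rangle\le4eps^2/\gamma$.

Substitute these bounds into (11), use $\|v^*\|_q\le\|v^*\|_1$, and divide by $K$. ∎

## Appendix C. Proof of Proposition 3.5

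### C.1 The additive term

Let $\mathcal X$ be a single point, let $\mathcal Y=\{\pm1\}$, and let $Q$ be uniform. Put

$$\alpha=\min\Big\{\frac1{4\sqrt{nT}},\frac{\sqrt{M\beta}}G\Big\},\qquad\omega=\frac\beta{G\alpha},\qquad\ell(w;y)=\frac G{2\omega}(\alpha\cos\omega w+y\sin\omega w).$$

Let $P_\pm$ have mean $\pm\alpha$. Then $|\ell'|\le G$, and the objectives

$$\mathcal L_\pm(w)=\frac{G\alpha}{2\omega}(\cos\omega w\pm\sin\omega w)$$

are $\beta$-smooth and bounded by $M$. Since $P_\pm\le2Q$, Corollary 3.2(c) gives $V^\circ\le2G^2/N$.

The auxiliary data have the same law in both instances. Also, $\mathrm{KL}(P_+\|P_-)\le3\alpha^2$. By Pinsker's inequality, the two laws of $w_{\rm out}$ are within total variation $\sqrt{3/32}<1/2$.

For every $w$, we have $\mathcal L_+'(w)^2+\mathcal L_-'(w)^2=G^2\alpha^2/2$. Integrating against the common part of the two laws shows that the two risks sum to at least $G^2\alpha^2/4$. One of them is at least $G^2\alpha^2/8$. ∎

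### C.2 The variance term

We adapt the interactive fingerprinting attack of [20] to vector fields.

We use the fingerprinting identity of [21]. Let $\theta$ be uniform on $[-1,1]$, let $c_i$ be conditionally independent signs with mean $\theta$, and let $a$ be a function of the $c_i$. Then

$$\mathbb E\Big[a\sum_i(c_i-\theta)\Big]=2\,\mathbb E[\theta a]\ge\tfrac13-\mathbb E(a-\theta)^2.\tag{12}$$

Indeed, given $\theta$, the expectation on the left is $(1-\theta^2)\frac d{d\theta}\mathbb E[a\mid\theta]$. The equality follows by integration by parts.

**Construction.** Take $G=1$, $\nu=n+N/\kappa$, $H=\lceil72\nu\rceil$ and $R=200T$. Each *user* $(h,i)\in[H]\times[R]$ gets an independent uniform key $k^{h,i}\in\{\pm1\}^{T\times T}$, with rows $k_t^{h,i}$.

Let $\mathcal Z$ consist of all triples $(h,i,k)$ and one extra point $*$. Let $P$ be uniform on the triples $(h,i,k^{h,i})$, and let $Q=P/\kappa+(1-1/\kappa)\delta_*$. Call a user *seen* if it appears in the data. The expected number of seen users is at most $\nu T$.

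All users start active, with score zero. At step $t$, draw independent $\theta_t^h$ uniformly from $[-1,1]^T$. Given these, draw $c_t^{h,i}\in\{\pm1\}^T$ with independent coordinates and mean $\theta_t^h$. For active users, set

$$g_t(h,i,k)=T^{-1/2}\,\mathbf e_h\otimes(k_t\odot k_t^{h,i}\odot c_t^{h,i})\in\mathbb R^{HT},$$

where $\mathbf e_h$ is a standard basis vector and $\odot$ is the entrywise product. Set $g_t=0$ elsewhere.

Block $h$ of $H\sqrt T\,Pg_t$ is $\bar c_t^h=\frac1R\sum_{i\text{ active}}c_t^{h,i}$. Let $a_t^h$ be block $h$ of $H\sqrt T\,\hat g_t$, clipped to $[-1,1]^T$. Add $\langle a_t^h,c_t^{h,i}-\theta_t^h\rangle$ to the score of each active user. Deactivate a user permanently once its score exceeds $10T$. No score ever exceeds $12T$.

**Seen users.** For an unseen user, $k_t^{h,i}\odot c_t^{h,i}$ is uniform and independent of the past and of $(\theta_t,c_t)$. Condition on these products, the data, the estimator's randomness and the earlier steps. Then $a_t$ depends only on the current signs of seen active users.

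Write $\operatorname{avg}$ for expectation combined with an average over the $HT^2$ choices of block, step and coordinate. Apply (12) to each choice, conditionally on the other blocks and coordinates, and sum. The left sides add up to the expected total score of the seen users. Therefore

$$HT^2\big(\tfrac13-\operatorname{avg}(a-\theta)^2\big)\le12T\cdot\nu T,$$

and so $\operatorname{avg}(a-\theta)^2\ge1/6$.

**Unseen users.** The score of an unseen user is a martingale with $T$ increments, each of conditional variance at most $T$. By Kolmogorov's inequality, the user is deactivated with probability at most $1/100$. The expected fraction of inactive users is thus at most $1/100+\nu T/(HR)\le3/200$. Consequently,

$$\operatorname{avg}(\bar c-\theta)^2\le\frac2R+2\cdot\frac3{200}\le\frac1{25}.$$

**Conclusion.** By the triangle inequality, $\operatorname{avg}(a-\bar c)^2\ge(1/\sqrt6-1/5)^2\ge1/25$. Clipping does not increase the error, so

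$$\frac1T\sum_t\mathbb E\|\hat g_t-Pg_t\|^2\ge\frac1{25H}\ge\frac1{1825\,\nu}.$$

This holds on average over the keys. It therefore holds for some fixed keys, and these determine $P$ and $Q$. ∎
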